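\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\phi^{opt}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{On the Complexity of Nonparametric Maximum Likelihood for Gaussian Mixtures}
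\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator fits a Gaussian location mixture with an unrestricted number of components.
We show that for $n$ points in any dimension, its log-likelihood can be maximized up to an additive error $\delta$ in time $n^{\cO(\log\log(n/\delta))}$, times a polynomial in the input length.
Earlier guarantees were exponential in the dimension or in $1/\delta$.
For inverse polynomial $\delta$, the resulting bound $n^{\cO(\log\log n)}$ is optimal under the randomized Exponential Time Hypothesis.
We also obtain a $(1+\epsilon)$-approximation scheme with exponent $\cO(\log(1/\epsilon))$, and we answer a question of Luo, Musco, and Widdershoven on the hardness of finding the mode of a Gaussian kernel density estimate.
\end{abstract}

\section{Introduction}

Mixture models describe unlabelled data that come from several populations.
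The basic example is the Gaussian location mixture, in which every observation is a hidden mean plus standard Gaussian noise.
It underlies many methods for clustering, density estimation, and denoising.

Often the number of components is fixed in advance.
Maximizing the likelihood is then NP-hard \citep{tosh18}.
An alternative is to maximize over \emph{all} distributions of the hidden mean.
This gives the \emph{nonparametric maximum likelihood estimator} (NPMLE), whose computational complexity is the subject of this paper.

The NPMLE goes back to \citet{robbins50} and \citet{kw56}.
It has no tuning parameter, and $n$ components always suffice for $n$ points \citep{lindsay83}.
In fixed dimension, it attains nearly optimal rates in density estimation and empirical Bayes denoising \citep{jz09,sg20}.
These guarantees extend to approximate maximizers, provided the error in the average log-likelihood is roughly $1/n$.
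Inverse polynomial accuracy is therefore the natural target for an algorithm.

The optimization problem is convex, but it has one variable for each point of $\R^D$.
The standard approach restricts the means to a grid \citep{km14}.
The resulting error can be bounded \citep{sgs25}, but the grid has size exponential in $D$.
In higher dimension, one restricts the means to the data points \citep{lg07}, generates new means by local search \citep{nb08}, or moves a system of particles along a gradient flow \citep{ywr24}.
None of these three methods is known to reach a prescribed accuracy within a worst-case time bound.
\citet{ps25} gave algorithms with certified output for $D=1$.
To our knowledge, it has remained open whether the exponential dependence on $D$ can be avoided, and whether the problem is hard in any formal sense.
A close relative for discrete distributions, the information bottleneck, was recently shown to be NP-hard \citep{bv26}.

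By Lindsay's optimality condition, testing a candidate solution amounts to maximizing a weighted sum of $n$ Gaussian kernels.
This \emph{mode finding} problem has been studied in its own right.
\citet{llm21} solve it in low dimension by polynomial approximation and real algebraic geometry, and they treat high dimension by random projection.
\citet{lmw23} extend the projection technique to other kernels.
In high dimension, these algorithms need time $\exp(\poly(\log n,1/\delta))$ for relative error $\delta$, which is exponential for $\delta=1/n$.
Luo et al.\ also prove NP-hardness for the box kernel, and they ask for hardness results for kernels such as the Gaussian.

A classical way to avoid a dependence on the dimension in clustering is due to \citet{inaba94}.
They observed that the average of $m$ random points of a cluster approximates its mean, with squared error equal to a $1/m$ fraction of the variance.
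\citet{bbb16} apply this to soft clusters with unknown memberships, by enumerating all multisets of $m$ input points.
Such an enumeration takes time $n^m$.
For our problem it leads to a runtime of $n^{\cO(\log(n)/\delta)}$, which is again exponential in $1/\delta$.

\subsection{Our Result}

We show that computing the NPMLE to inverse polynomial accuracy takes time $n^{\Theta(\log\log n)}$.
The upper bound is unconditional, and the lower bound assumes the randomized Exponential Time Hypothesis (ETH).

In Section~\ref{sec:alg}, we give a randomized algorithm with additive error $\delta$ and runtime $n^{\cO(\log\log(n/\delta))}$, up to a polynomial in the input length.
It makes no assumption on the data or the dimension.
Even polynomially many bits of accuracy take only quasi-polynomial time.
Hence the problem is not NP-hard at that accuracy, unless NP has randomized quasi-polynomial algorithms.
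We also obtain relative error $\epsilon$ in time $n^{\cO(\log(1/\epsilon))}$.

The main step is a sampling process that draws each new point from the soft cluster around the average of the previous points.
We prove that this process imitates $m$ independent draws from an unknown optimal cluster with probability $n^{-\cO(\log m)}$, instead of $n^{-m}$ (Lemma~\ref{lem:sampling}).
The calculation is similar to the logarithmic redundancy bounds for plug-in codes \citep{dawid84,rissanen84}.
Near the point found in this way, the objective is concave in all but $\cO(\log n)$ directions.
We eliminate the concave directions by a Lyapunov--Schmidt reduction.
The remaining ones are handled by polynomial optimization, as in the low-dimensional algorithm of \citet{llm21}.

In Section~\ref{sec:lower}, we prove the matching lower bound, already in dimension $\cO(\log n)$.
Section~\ref{sec:appl} contains two applications.
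First, the mode of a Gaussian kernel density estimate can be approximated in polynomial time within a factor $n^\epsilon$ for every fixed $\epsilon>0$, but under Gap-ETH not within $n^{o(1)}$.
Second, our algorithms optimize the rate--distortion trade-off of a finite point set.

\section{Preliminaries}

Let $X=(x_1,\dots,x_n)$ be points in $\R^D$, where $n\ge3$ and repetitions are allowed.
We write $\kappa(x,\theta)=\exp(-\norm{x-\theta}^2/2)$ for the Gaussian kernel.
Throughout, $\delta,\epsilon\in(0,1/2]$ and $\ell=\ln(n/\delta)$.

\begin{definition}[NPMLE]
For a probability measure $G$ on $\R^D$, let $f_G(x)=\int\kappa(x,\theta)\,dG(\theta)$.
The \emph{NPMLE problem} is to find $G$ minimizing
\[ \phi(G)=-\frac1n\sum_{i=1}^n\ln f_G(x_i)\ . \]
We denote the optimal value by $\opt$.
\end{definition}

The cost $\phi(G)$ is the average negative log-likelihood without the constant $\frac D2\ln(2\pi)$.
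It is non-negative, since $\kappa\le1$.
Any other known covariance shared by all components reduces to this case by a linear map.

\subsection{Kernel Sums and Soft Clusters}

For weights $a\in\R_{>0}^n$ and $\lambda\ge1$, let
\[ g_\lambda(\theta)=\sum_{i=1}^n a_i\,\kappa(x_i,\theta)^\lambda \qquad\text{and}\qquad g_\lambda^*=\max_{\theta\in\R^D}g_\lambda(\theta)\ . \]
We call $g=g_1$ a \emph{kernel sum} and set $g^*=g_1^*$.
A \emph{mode} always means a global maximizer.
The \emph{soft cluster} around $\theta$ is the distribution $\nu_\theta(i)=a_i\kappa(x_i,\theta)/g(\theta)$ on $[n]$.

\begin{lemma}\label{lem:mode}
Let $\theta^*$ be a mode of $g_\lambda$, let $\nu(i)=a_i\kappa(x_i,\theta^*)^\lambda/g_\lambda^*$, and let $V=\sum_i\nu(i)\norm{x_i-\theta^*}^2$.
Then $\sum_i\nu(i)x_i=\theta^*$ and $V\le2\ln n$.
Moreover, for all $\theta\in\R^D$,
\begin{equation}\label{eq:kl}
0\le\KL(\nu\,\Vert\,\nu_\theta)=\frac{\norm{\theta-\theta^*}^2}{2}-\frac{(\lambda-1)V}{2}+\ln\frac{g(\theta)}{g_\lambda^*}\ .
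\end{equation}
\end{lemma}

\begin{proof}
The first claim is the equation $\nabla g_\lambda(\theta^*)=0$.
Since $g_\lambda^*\ge g_\lambda(x_i)\ge a_i$, we have $\nu(i)\le\kappa(x_i,\theta^*)$, that is, $\norm{x_i-\theta^*}^2\le2\ln(1/\nu(i))$.
Thus $V$ is at most twice the entropy of $\nu$, and this entropy is at most $\ln n$.
Finally,
\[ \ln\frac{\nu(i)}{\nu_\theta(i)}=\frac{\norm{x_i-\theta}^2}{2}-\frac{\lambda\norm{x_i-\theta^*}^2}{2}+\ln\frac{g(\theta)}{g^*_\lambda}\ . \]
Averaging over $\nu$ and using $\sum_i\nu(i)\norm{x_i-\theta}^2=V+\norm{\theta-\theta^*}^2$ gives \eqref{eq:kl}.
\end{proof}

\subsection{Model of Computation}

Points and weights are rational, $L$ denotes their total encoding length, and we count bit operations.
Elementary functions are evaluated to the required precision.
Unless stated otherwise, randomized algorithms succeed with probability at least $2/3$.
We use the following result from real algebraic geometry.

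\begin{theorem}[\citealp{renegar92}]\label{thm:renegar}
Consider $s$ polynomial inequalities in $k$ real variables, of degree at most $r\ge2$ and with integer coefficients of at most $B$ bits.
One can decide whether they have a common solution in time $\poly(B)\,(sr)^{\cO(k)}$.
\end{theorem}

\section{Computing the NPMLE}\label{sec:alg}

This section proves our two upper bounds.
We first reduce the problem to mode finding.
We then show how to sample a point close to a mode, and how to refine that point to high accuracy.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $X$ and $\delta$, computes a finitely supported $G$ with $\phi(G)\le\opt+\delta$ in time
\[ \poly(L)\cdot\ell^{\,\cO(\min\{D,\log n\})}\ \le\ \poly(L)\cdot n^{\cO(\log\log(n/\delta))}\ . \]
\end{theorem}

\begin{theorem}\label{thm:ptas}
There is a randomized algorithm that, given $X$ and $\epsilon$, computes a finitely supported $G$ with $\phi(G)\le(1+\epsilon)\opt$ in time $\poly(L)\cdot n^{\cO(\log(1/\epsilon))}$.
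\end{theorem}

\subsection{From Modes to Mixtures}

The reduction combines the duality of \citet{lindsay83} with the ellipsoid method \citep{gls88}.
Let $\psi(a)=\frac1n\sum_i\ln(na_i)$.
For all $G$ and $\lambda\ge1$, two applications of Jensen's inequality give
\[ \ln g_\lambda^*\ge\ln\int g_\lambda\,dG\ge\ln\sum_ia_if_G(x_i)^\lambda\ge\psi(a)-\lambda\phi(G)\ . \]
Hence, for all weights $a$,
\begin{equation}\label{eq:dual}
\psi(a)-\ln g_\lambda^*\le\lambda\,\opt\ .
\end{equation}

\begin{lemma}[mode-to-mixture]\label{lem:reduction}
Let $\tau\in\R$.
Suppose an oracle returns, for any rational weights $a\in[\frac1{2n},1]^n$, a rational point $\theta$ with $\psi(a)-\ln g(\theta)\le\tau$.
Then, without knowing $\tau$, we can compute a finitely supported $G$ with $\phi(G)\le\tau+3\delta$.
This takes $\cO(n^2\ell)$ oracle calls with weights of $\poly(n,\ell)$ bits, and additional time polynomial in $L$, $\ell$, and the length of the answers.
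\end{lemma}

\begin{proof}
We maintain a finite set $\cK\subset[0,1]^n$ of rational vectors.
Each $v\in\cK$ is labelled with a point $\theta_v$ such that $v_i\le\kappa(x_i,\theta_v)$ for all $i$.
Initially, $\cK$ consists of the unit vectors, labelled with $x_1,\dots,x_n$.

We run the central-cut ellipsoid method, starting from the ball of radius $\sqrt n$ around the origin.
If the current center $a$ lies outside $[\frac1{2n},1]^n$, we cut along a violated constraint of this box.
Otherwise, we obtain $\theta$ from the oracle and round $(\kappa(x_i,\theta))_i$ down to a rational vector $v\ge0$, with error at most $\delta/n$ per coordinate.
\begin{itemize}
\item If $\ip av>1$, we add $v$ with label $\theta$ to $\cK$ and keep the halfspace $\{b\mid\ip bv\le\ip av\}$.
\item If $\ip av\le1$, we keep the halfspace $\{b\mid\ip{\nabla\psi(a)}{b-a}\ge0\}$.
In this case $g(\theta)\le1+\delta$.
By concavity, every discarded $b>0$ satisfies $\psi(b)\le\psi(a)\le\tau+\delta$.
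\end{itemize}
We stop after $\cO(n^2\ell)$ steps, when the ellipsoid has volume less than $(\delta/(2n))^n$.

Consider the final set $\cK$.
Let $y$ maximize $\sum_i\ln y_i$ over $\conv\cK$, and put $a_i^\circ=1/(ny_i)$.
Optimality of $y$ gives $\ip{a^\circ}{v}\le\ip{a^\circ}{y}=1$ for all $v\in\cK$.
In particular, $1/n\le a_i^\circ\le1$.
The box $\prod_i[e^{-\delta}a_i^\circ,a_i^\circ]$ has volume at least $(\delta/(2n))^n$, so one of its points $b$ has been discarded.
This point lies in $[\frac1{2n},1]^n$ and satisfies $\ip bv\le1$ for all $v\in\cK$.
It was therefore discarded by a cut of the last kind, and
\[ -\frac1n\sum_i\ln y_i=\psi(a^\circ)\le\psi(b)+\delta\le\tau+2\delta\ . \]
We solve the finite concave program defining $y$ up to an error $\delta$ in this value.
This takes polynomial time, as we may restrict it to $y_i\ge1/(2n)$.
Placing the resulting convex coefficients on the labels $\theta_v$ gives $G$.
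\end{proof}

\subsection{Sampling a Point Close to a Mode}

By Lemma~\ref{lem:mode}, a mode is the mean of a distribution $\nu$ with variance at most $2\ln n$.
We cannot sample from $\nu$, since it depends on the mode.
However, \eqref{eq:kl} shows that an estimate of the mode gives a good substitute for $\nu$.
Each further sample improves the estimate, and so the next sample is cheaper to imitate.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Running-Mean Sampling}}\label{alg:sampling}
\KwIn{points $X$, weights $a$, number of steps $m$}
Draw $i_1$ uniformly from $[n]$ and set $z_1\gets x_{i_1}$\;
\For{$j=2,\dots,m$}{
Draw $i_j$ from the soft cluster $\nu_{z_{j-1}}$\;
$z_j\gets(x_{i_1}+\dots+x_{i_j})/j$\;
}
\Return{$z_1,\dots,z_m$}\;
\end{algorithm}

\begin{lemma}[sampling]\label{lem:sampling}
Let $\lambda$, $\theta^*$, and $V$ be as in Lemma~\ref{lem:mode}.
With probability at least $p_m=\frac14n^{-4-2\ln m}$, the output of Algorithm~\ref{alg:sampling} satisfies
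\[ \norm{z_m-\theta^*}^2\le\frac{2V}{m}\qquad\text{or}\qquad g(z_j)>g_\lambda^*\ \text{ for some } j\ . \]
For $\lambda=1$, the second alternative cannot occur.
\end{lemma}

\begin{proof}
Let $\mathcal E\subseteq[n]^m$ be the event in the statement.
We modify the algorithm, for the analysis only: as soon as $g(z_j)>g_\lambda^*$, it draws all remaining indices from $\nu$.
Let $\mathsf Q$ be the law of $(i_1,\dots,i_m)$ in the modified process.
The modification does not change the probability of any sequence outside $\mathcal E$.
Hence it suffices to bound $\mathsf Q(\mathcal E)$.

Let $\mathsf P$ be the law of $m$ independent draws from $\nu$.
Since the points have mean $\theta^*$ and variance $V$ under $\nu$, we have the identity used by \citet{inaba94},
\[ \E_{\mathsf P}\norm{z_j-\theta^*}^2=V/j\ . \]
Markov's inequality gives $\mathsf P(\mathcal E)\ge1/2$.

Given $i_1,\dots,i_j$, the next index under $\mathsf Q$ has law $\nu$, or it has law $\nu_{z_j}$ and $g(z_j)\le g_\lambda^*$.
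By \eqref{eq:kl}, in both cases the divergence of $\nu$ from this law is at most $\norm{z_j-\theta^*}^2/2$.
The divergence of $\nu$ from the uniform distribution is at most $\ln n$.
The chain rule yields
\[ \KL(\mathsf P\,\Vert\,\mathsf Q)\le\ln n+\sum_{j=1}^{m-1}\frac{V}{2j}\le(2+\ln m)\ln n\ . \]
On the other hand, the data processing inequality for the indicator of $\mathcal E$ gives
\[ \KL(\mathsf P\,\Vert\,\mathsf Q)\ge\mathsf P(\mathcal E)\ln\frac1{\mathsf Q(\mathcal E)}-\ln2\ge\frac12\ln\frac{1}{\mathsf Q(\mathcal E)}-\ln 2\ . \]
Together, these bounds show $\mathsf Q(\mathcal E)\ge p_m$.
\end{proof}

In finite precision, we perform each draw up to total variation distance $p_m/(2m)$.
One run then takes time $\poly(L,m)$ and succeeds with probability at least $p_m/2$.

\subsection{Refining a Point Close to a Mode}

Sampling alone would need $m\approx\log(n)/\delta$ steps, and hence time $n^{\cO(\log n)}$ for $\delta=1/n$.
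We now show that $m=\poly(\ell)$ is enough.
Let
\[ R=\lceil20\sqrt\ell\,\rceil\ ,\qquad\rho=R^{-6}\ ,\qquad k=\min\{D,\lfloor24\ln n\rfloor\}\ . \]
Note that $R\ge20$ and $\sqrt k\le R/4$.

\begin{lemma}[refinement]\label{lem:refine}
Given a rational point $z$ within distance $\rho$ of a mode $\theta^*$ of $g$, we can compute a rational point $\hat\theta$ with $g(\hat\theta)\ge e^{-3\delta/4}g^*$.
The runtime is $\ell^{\cO(k)}$ times a polynomial in $L$ and the length of $z$.
\end{lemma}

The rest of this subsection proves the lemma.
We translate the input so that $z=0$.

\paragraph{Removing Distant Points}
Let $\tilde g\le g$ be the kernel sum over the points with $\norm{x_i}\le R$.
Recall that $a_i\le g^*$, and note that $n\le\delta e^{R^2/400}$.
For $\norm\theta\le1$, we obtain
\[ g(\theta)-\tilde g(\theta)\le ne^{-(R-1)^2/2}g^*\le\delta e^{-R^2/3}g^*\le\frac{\delta\rho^2}{8}\,g^*\ . \]
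Moreover, \eqref{eq:kl} with $\lambda=1$ gives $g(0)\ge e^{-\rho^2/2}g^*$.
Therefore
\begin{equation}\label{eq:trunc}
\tilde g(0)\ge e^{-\rho^2}g^*\qquad\text{and}\qquad\tilde g(\theta^*)\ge e^{-\delta/4}g^*\ .
\end{equation}

Let $Y$ be the random point that equals a remaining point $x_i$ with probability $\pi_i=a_i\kappa(x_i,0)/\tilde g(0)$.
Then $\norm Y\le R$, and our objective becomes
\[ F(\theta)=\ln\frac{\tilde g(\theta)}{\tilde g(0)}=\ln\E\,e^{\ip\theta Y}-\frac{\ip\theta\theta}{2}\ . \]
We claim that
\begin{equation}\label{eq:moments}
\E\norm Y^2\le3\ln n\qquad\text{and}\qquad\norm{\E Y}\le2\rho\ .
\end{equation}
By \eqref{eq:trunc}, we have $\pi_i\le e^{\rho^2}\kappa(x_i,0)$.
The entropy argument of Lemma~\ref{lem:mode} gives $\E\norm Y^2\le2\ln n+2\rho^2$.
Also by \eqref{eq:trunc}, $F\le\rho^2$ on $\R^D$, while Jensen's inequality gives $F(\E Y)\ge\norm{\E Y}^2/2$.
This proves \eqref{eq:moments}.

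\paragraph{The Directions of Large Variance}
If $k<D$, then by \eqref{eq:moments} the $(k+1)$-st largest eigenvalue of $\E\,YY^\top$ is at most $1/8$.
We diagonalize this matrix approximately, apply exact Gram--Schmidt orthogonalization to the top $k$ vectors, and rescale them.
In polynomial time, this yields pairwise orthogonal rational vectors $e_1,\dots,e_k$ with $1\le\norm{e_j}\le2$, whose span $W$ satisfies
\begin{equation}\label{eq:smallvar}
\E\abs{\ip vY}^2\le\norm v^2/6\qquad\text{for all }v\in W^\perp\ .
\end{equation}
The slack between $1/8$ and $1/6$ absorbs the numerical error.
If $k=D$, we take the standard basis.
Let $P$ be the orthogonal projection onto $W^\perp$.

\paragraph{Eliminating the Other Directions}
We extend $\ip\cdot\cdot$ bilinearly to $\C^D$ and let $\norm\cdot$ be the Hermitian norm.
We write $W_\C$ and $W_\C^\perp$ for the complexifications of $W$ and $W^\perp$.
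Splitting $v$ into real and imaginary parts shows that \eqref{eq:smallvar} holds on $W_\C^\perp$.

Let $\theta\in\C^D$ with $\norm\theta\le2R^{-2}$.
Then $\abs{\ip\theta Y}\le1/10$, so $\abs{e^{\ip\theta Y}-1}\le1/9$.
Hence $F$ is holomorphic on this ball, with $\abs F\le1$.
Its gradient is $\mu(\theta)-\theta$, where
\[ \mu(\theta)=\E[\omega Y]\ ,\qquad\omega=\frac{e^{\ip\theta Y}}{\E\,e^{\ip\theta Y}}\ ,\qquad\abs\omega\le\frac54\ . \]
For real $\theta$, this $\mu$ is the mean shift map of \citet{fh75}.

\begin{lemma}\label{lem:contraction}
For every $u\in W_\C$ with $\norm u<R^{-4}$, the map $y\mapsto P\mu(u+y)$ is a $\frac12$-contraction of the ball $\{y\in W_\C^\perp\mid\norm y\le R^{-2}\}$ into itself.
Its fixed point $y(u)$ is holomorphic in $u$.
For real $u$, the point $y(u)$ is real and maximizes $F(u+y)$ over the real points $y$ of this ball.
\end{lemma}

\begin{proof}
The Jacobian of $\mu$ is $J=\E[\omega YY^\top]-\E[\omega Y]\,\E[\omega Y]^\top$.
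Since $5/4+(5/4)^2\le3$, the Cauchy--Schwarz inequality gives
\[ \abs{\ip v{Jw}}\le3\,\bigl(\E\abs{\ip vY}^2\bigr)^{1/2}\bigl(\E\abs{\ip wY}^2\bigr)^{1/2}\qquad\text{for all }v,w\in\C^D\ . \]
With \eqref{eq:smallvar} and $\norm Y\le R$, we obtain $\norm{PJP}\le1/2$ and $\norm{PJ}\le2R$.
The first bound is the contraction property.
Integrating $J$ from $0$ to $u$ and then to $u+y$, and using $\mu(0)=\E Y$, we find
\[ \norm{P\mu(u+y)}\le2\rho+2R\cdot R^{-4}+\tfrac12R^{-2}\le\tfrac23R^{-2}\ . \]
So the ball is mapped into itself.
The iterates starting from $y=0$ are holomorphic in $u$, are real for real $u$, and converge uniformly.
Their limit $y(u)$ inherits the first two properties.

For real $u$, the function $y\mapsto F(u+y)$ on $W^\perp$ has Hessian $PJP-P$.
It is therefore concave on the real ball.
Its gradient $P\mu(u+y)-y$ vanishes at $y(u)$.
\end{proof}

For $t\in[-1,1]^k$, let
\[ u_t=\rho\sum_{j=1}^kt_je_j\qquad\text{and}\qquad H(t)=F\bigl(u_t+y(u_t)\bigr)\ . \]
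This is well defined, because $\norm{u_t}\le2\sqrt k\rho\le R^{-5}/2$.
Since $\norm{\theta^*}\le\rho$, we can write $\theta^*=u_t+y$ with $t\in[-1,1]^k$, $y\in W^\perp$, and $\norm y\le\rho$.
Lemma~\ref{lem:contraction} thus gives
\begin{equation}\label{eq:reduced}
\max_{t\in[-1,1]^k}H(t)\ge F(\theta^*)\ .
\end{equation}
By iterating the contraction, we can evaluate $y(u_t)$ and $H(t)$ in time polynomial in the input length and the number of required bits.

\paragraph{Approximation by a Polynomial}
Let $r=\lceil\log_2(40/\delta)\rceil$ and $\eta=2^{-r}$.
For $t\in[-1,1]^k$, the function $\zeta\mapsto H(\zeta t)$ extends holomorphically to $\abs\zeta\le2$, where it is bounded by $1$.
By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $2^{-j}$.
Hence the Taylor polynomial $T$ of $H$ of degree $r$ satisfies $\abs{H-T}\le\eta$ on the cube.

Let $\mathcal G$ be the grid of spacing $1/(2kr^2)$ in $[-1,1]^k$.
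For a polynomial $q$ of degree at most $r$, the Markov brothers' inequality bounds each partial derivative on the cube by $r^2\max_{[-1,1]^k}\abs q$.
Comparing a point of the cube with its nearest grid point gives
\begin{equation}\label{eq:norming}
\max_{[-1,1]^k}\abs q\le2\max_{\mathcal G}\abs q\ .
\end{equation}
We compute rational values $\hat H$ with $\abs{\hat H-H}\le\eta$ on $\mathcal G$.
By linear programming, we find a polynomial $q$ of degree at most $r$ with $\abs{q-\hat H}\le2\eta$ on $\mathcal G$.
The program is feasible, since $T$ is a solution.
Applying \eqref{eq:norming} to $q-T$ shows that $\abs{q-T}\le8\eta$ on the cube, and so $\abs{q-H}\le9\eta$ there.

\paragraph{Accuracy and Runtime}
Using Theorem~\ref{thm:renegar} and binary search, we find a number $c$ with $c\le\max_{[-1,1]^k}q\le c+\eta/2$.
We then repeatedly halve the cube, always keeping a box that contains a point with $q\ge c$.
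As $\abs q\le2$ on the cube, the bound on the derivatives shows that after $\poly(\ell)$ steps the center $\hat t$ of the box maximizes $q$ up to $\eta$.
Thus $\hat t$ maximizes $H$ up to $19\eta$.

We output a rational approximation $\hat\theta$ of $u_{\hat t}+y(u_{\hat t})$ with $F(\hat\theta)\ge H(\hat t)-\eta$.
By \eqref{eq:reduced} and \eqref{eq:trunc},
\[ g(\hat\theta)\ge\tilde g(\hat\theta)\ge e^{-20\eta}\,\tilde g(\theta^*)\ge e^{-3\delta/4}g^*\ . \]
The grid and the linear program have size $(kr)^{\cO(k)}$, and each call to Theorem~\ref{thm:renegar} takes time $(kr)^{\cO(k)}$.
Since $k,r\in\cO(\ell)$, this completes the proof of Lemma~\ref{lem:refine}.\qed

\subsection{Combining the Steps}

\begin{theorem}\label{thm:modes}
Given a kernel sum $g$, randomized algorithms can compute a point $\theta$ with
\begin{enumerate}
\item[(i)] $g(\theta)\ge e^{-\delta}g^*$ in time $\poly(L)\cdot\ell^{\,\cO(\min\{D,\log n\})}$, and
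\item[(ii)] $g(\theta)\ge e^{-\delta}g^*_{1+\epsilon}$ in time $\poly(L,\ell)\cdot n^{\cO(\log(1/\epsilon))}$.
\end{enumerate}
The failure probability can be reduced to $2^{-s}$ at the cost of a factor $\cO(s)$ in the runtime.
\end{theorem}

\begin{proof}
Both algorithms generate a list of points and return the best one, where values of $g$ are compared up to a factor $e^{\delta/4}$.
Generating more points reduces the failure probability as claimed.

For (i), let $m=\lceil4\ln(n)/\rho^2\rceil\in\ell^{\cO(1)}$.
We run Algorithm~\ref{alg:sampling} independently $\cO(1/p_m)$ times, where $1/p_m\in\ell^{\cO(\log n)}$.
By Lemmas~\ref{lem:mode} and~\ref{lem:sampling} with $\lambda=1$, with probability at least $2/3$ some run ends within distance $\rho$ of a mode.
We apply Lemma~\ref{lem:refine} to the last point of every run, and discard a point if the procedure fails or exceeds its time bound.

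If $D\le\ln n$, we replace the sampling by enumeration.
Since $V\le2\ln n$, a mode lies within distance $R$ of some $x_i$.
Hence the grids of spacing $\rho/D$ in the cubes of side length $2R$ around the $x_i$ contain a point within distance $\rho$ of it.
These grids have $n\,\ell^{\cO(D)}$ points in total.

For (ii), let $\lambda=1+\epsilon$ and $m=\lceil2/\epsilon\rceil$, and list all points $z_j$ from $\cO(1/p_m)$ runs.
The first alternative of Lemma~\ref{lem:sampling} gives $\norm{z_m-\theta^*}^2\le(\lambda-1)V$, and then $g(z_m)\ge g_\lambda^*$ by \eqref{eq:kl}.
The second alternative provides such a point directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:dual} with $\lambda=1$, Theorem~\ref{thm:modes}(i) is an oracle for Lemma~\ref{lem:reduction} with $\tau=\opt+\delta$.
We make its failure probability small enough for a union bound over the $\cO(n^2\ell)$ calls.
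This gives $\phi(G)\le\opt+4\delta$, and it remains to rescale $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
First, suppose that $X$ has diameter at most $2$, and let $\bar x$ be its mean.
For the weights $a_i=1/(n\kappa(x_i,\bar x))$, Hoeffding's lemma gives
\[ g(\bar x+v)=e^{-\norm v^2/2}\cdot\frac1n\sum_ie^{\ip v{x_i-\bar x}}\le1\qquad\text{for all }v\in\R^D\ . \]
By \eqref{eq:dual}, we have $\psi(a)\le\opt$.
Since $\psi(a)$ is the cost of the point mass at $\bar x$, this point mass is optimal.

Otherwise, two points, say $x_1$ and $x_2$, have distance more than $2$.
Then $\kappa(x_1,\theta)+\kappa(x_2,\theta)\le1+e^{-1/2}$ for all $\theta$.
So for every $G$, one of $f_G(x_1)$ and $f_G(x_2)$ is at most $0.81$, and thus $\opt\ge1/(5n)$.
By \eqref{eq:dual}, Theorem~\ref{thm:modes}(ii) is an oracle with $\tau=(1+\epsilon)\opt+\delta$.
For $\delta=\epsilon/(20n)$, Lemma~\ref{lem:reduction} gives $\phi(G)\le(1+2\epsilon)\opt$, and it remains to rescale $\epsilon$.
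\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The randomized ETH states that, for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $\cO(2^{cN})$; see \citet{ip01}.

\begin{theorem}\label{thm:lower}
Assume the randomized ETH and fix any $\alpha>0$.
No randomized algorithm solves the NPMLE problem up to an additive error $n^{-\alpha}$ in time $\poly(L)\cdot n^{o(\log\log n)}$.
This holds even if $D\in\cO(\log n)$ and only the value $\opt$ has to be approximated.
\end{theorem}

The proof rests on the fact that $2^{\cO(d)}$ Gaussians in $\R^d$ can reproduce faint oscillations at a scale far below the width of the kernel.
This lets each coordinate store $\Theta(\log d)$ Boolean variables.
We first encode a formula in a kernel sum, and then turn the kernel sum into a data set.

\subsection{From Formulas to Kernel Sums}

Consider a 3-CNF formula with $M$ clauses, whose variables are split into $d$ blocks of $b\ge1$ variables.
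Suppose each block meets at most $\Delta$ clauses, so that $M\le d\Delta$.
For $\gamma\in(0,1]$, we call the formula \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma M$ clauses.
Let $Q$ be the smallest positive integer with $(2Q+1)e^{-2Q/4^b}\le\gamma/24$.
Then $Q\in\cO(4^b(b+\log(1/\gamma)))$.
We set
\[ B=(2Q+1)^3e^{3Q^2/2}\ ,\qquad\beta=\frac{\gamma}{12B^2\Delta}\ ,\qquad\Gamma=\beta\gamma M\ . \]

\begin{lemma}[formula-to-mode]\label{lem:encode}
Let $d$ be sufficiently large, and suppose $\Gamma\ge e^{-d/2}$.
In time $2^{\cO(d)}$, we can sample a kernel sum $g$ on $\R^d$ with $2^{\Theta(d)}$ points, where $\norm{x_i}\le9\sqrt d$, $a_i\ge2^{-\cO(d)}$, and $\sum_ia_i\le e^{33d}$.
With probability at least $15/16$,
\begin{enumerate}
\item[(i)] $g^*\ge e^{\Gamma/4}$ if the formula is satisfiable, and
\item[(ii)] $g^*\le e^{-\Gamma/4}$ if the formula is $\gamma$-unsatisfiable.
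\end{enumerate}
All hidden constants are absolute.
\end{lemma}

\begin{proof}
\emph{Smoothing the formula.}
Divide the circle $\R/2\pi\mathbb Z$ into $2^b$ equal arcs, one for each assignment of a block.
In this way, every point of $\R^d$ encodes an assignment of all variables.
Let $\xi\in[-\pi,\pi]^d$ have independent coordinates with density proportional to $\cos^{2Q}(y/2)$.
This function is a trigonometric polynomial of degree $Q$, and its integral is $2\pi\binom{2Q}{Q}4^{-Q}\ge2\pi/(2Q+1)$.
Since $\cos(y/2)\le e^{-y^2/8}$ on $[-\pi,\pi]$,
\begin{equation}\label{eq:arc}
\Pr\bigl(\abs{\xi_j}\ge\pi2^{-b}\bigr)\le(2Q+1)e^{-2Q/4^b}\le\gamma/24\ .
\end{equation}

For a clause $C$, let $S_C(\theta)$ be the probability that the assignment encoded by $\theta+\xi$ satisfies $C$, and let $S=\sum_CS_C$.
If the formula is $\gamma$-unsatisfiable, then $S\le(1-\gamma)M$ everywhere.
If it is satisfiable, let $\theta^\circ\in[-\pi,\pi]^d$ consist of the midpoints of the arcs of a satisfying assignment.
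Each clause depends on at most three coordinates, so \eqref{eq:arc} gives $S(\theta^\circ)\ge(1-\gamma/8)M$.

\emph{Deconvolution.}
Each $S_C$ is a trigonometric polynomial in at most three coordinates.
It has degree at most $Q$ in each of them, and its Fourier coefficients have modulus at most $1$.
Let $\tilde S_C$ arise by multiplying the coefficient of each frequency vector $w$ by $e^{\norm w^2/2}$, and let $\tilde S=\sum_C\tilde S_C$.
These functions are real, $\abs{\tilde S_C}\le B$, and for a standard Gaussian vector $Z$,
\[ \E\,\tilde S(\theta+Z)=S(\theta)\ . \]

Let $\Delta_j\le\Delta$ be the number of clauses that meet block $j$, so that $\sum_j\Delta_j\le3M$.
Changing $Z_j$ changes $\tilde S(\theta+Z)$ by at most $c_j=2B\Delta_j$.
We use Jensen's inequality and the exponential moment form of the bounded differences inequality \citep{mcdiarmid89}.
They give
\[ \beta S(\theta)\le\ln\E\,e^{\beta\tilde S(\theta+Z)}\le\beta S(\theta)+\frac{\beta^2}{8}\sum_jc_j^2\le\beta S(\theta)+\frac32\beta^2B^2\Delta M=\beta S(\theta)+\frac\Gamma8\ . \]
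Define $h(x)=\exp\bigl(\beta\tilde S(x)-\beta(1-\gamma/2)M\bigr)$.
In the satisfiable and the $\gamma$-unsatisfiable case, respectively, we obtain
\begin{equation}\label{eq:ideal}
\E\,h(\theta^\circ+Z)\ge e^{3\Gamma/8}\qquad\text{and}\qquad\sup_\theta\E\,h(\theta+Z)\le e^{-3\Gamma/8}\ .
\end{equation}
From $\beta BM\le d/12$, we get $e^{-d/6}\le h\le e^{d/6}$ and $\Gamma\le d/12$.

\emph{Discretization.}
Let $\mathcal B$ be the ball of radius $8\sqrt d$ around the origin, and let $v=(2\pi)^{-d/2}\operatorname{vol}(\mathcal B)$.
Markov's inequality for $e^{\norm Z^2/4}$ gives $\Pr(\norm Z>4\sqrt d)\le2^{d/2}e^{-4d}\le e^{-3d}$.
On $\mathcal B$, the Gaussian density lies between $(2\pi)^{-d/2}e^{-32d}$ and $(2\pi)^{-d/2}$.
Hence $1/2\le v\le e^{32d}$.

Draw $n_0=\lceil e^{70d}\rceil$ points $x_i$ independently and uniformly from $\mathcal B$, and set $a_i=v\,h(x_i)/n_0$.
The expectation of $g(\theta)$ is
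\[ \bar g(\theta)=\E\bigl[h(\theta+Z)\,\mathbf 1\{\theta+Z\in\mathcal B\}\bigr]\ . \]
For every $\theta$, this is at most $\E\,h(\theta+Z)$.
Since $\norm{\theta^\circ}\le4\sqrt d$, we also have $\bar g(\theta^\circ)\ge\E\,h(\theta^\circ+Z)-e^{-2d}$.

To compare $g$ with $\bar g$, we use a standard argument in the reproducing kernel Hilbert space of $\kappa$.
There, each $\kappa(x,\cdot)$ has norm $1$, and the norm dominates the supremum norm.
The function $g$ is an average of $n_0$ independent elements of norm at most $ve^{d/6}$.
Therefore
\[ \E\sup_\theta\abs{g(\theta)-\bar g(\theta)}^2\le\frac{v^2e^{d/3}}{n_0}\le e^{-5d}\ , \]
and $\sup_\theta\abs{g(\theta)-\bar g(\theta)}\le e^{-2d}$ with probability at least $15/16$.
Computing the points and weights to $\cO(d)$ bits changes $g$ by at most another $e^{-2d}$.
This takes time $2^{\cO(d)}$, because the assumption on $\Gamma$ forces $2^b\le Q\in\cO(\sqrt d)$.

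The total error is at most $3e^{-2d}$.
As $e^{-d/2}\le\Gamma\le d/12$, claims (i) and (ii) follow from \eqref{eq:ideal}.
\end{proof}

\subsection{From Kernel Sums to Likelihoods}

We now construct a data set for which a single Gaussian is optimal if the formula is unsatisfiable, and noticeably suboptimal otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a formula with $N$ variables and $M\in\cO(N^3)$ clauses.
Let $d$ be minimal such that $db\ge N$ for $b=\lfloor\frac18\log_2d\rfloor$, and add unused variables to fill the blocks.
Then $d\log d\in\cO(N)$.
We choose $\gamma=1/M$ and $\Delta=M$.
This gives $Q\in\cO(d^{1/4}\log d)$ and $\Gamma=e^{-o(d)}$, so Lemma~\ref{lem:encode} applies.
In the following, we assume that its construction succeeds.

Let $A=\lceil20\sqrt d\,\rceil$ and $p_i=(x_i,A)\in\R^{d+1}$, so that $A\le\norm{p_i}\le1.1A$.
Let $n=2^{Cd}$ for a large integer constant $C$, and let $\sigma=e^{-d}$.
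Since $a_i\kappa(p_i,0)\ge2^{-\cO(d)}$, we can increase each $a_i$ by a factor of at most $1+\sigma$ such that
\[ w_i=a_i\,\kappa(p_i,0) \]
becomes a multiple of $1/n$.
After this change, $\sum_ia_i\le e^{34d}$.
Moreover, $g^*\ge1+\sigma$ if the formula is satisfiable, and $g^*\le1-\sigma$ if it is not.

The data set contains $nw_i$ copies of each of $p_i$ and $-p_i$.
As $2\sum_iw_i\le2e^{34d-A^2/2}<1$, we can fill it up to $n$ points with $nw_0$ copies of the origin.
Let $G_0$ be the point mass at the origin.
For $\theta=(\theta',t)\in\R^d\times\R$, let $U(\theta)$ be the average of $\kappa(p,\theta)/\kappa(p,0)$ over all data points $p$.
We have the two expressions
\begin{align}
U(\theta)&=e^{-\norm\theta^2/2}\Bigl(1+2\sum_{i\ge1}w_i\bigl(\cosh\ip{p_i}\theta-1\bigr)\Bigr)\label{eq:U1}\\
&=w_0\,e^{-\norm\theta^2/2}+g(\theta')\,e^{-(t-A)^2/2}+g(-\theta')\,e^{-(t+A)^2/2}\ .\label{eq:U2}
\end{align}

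\emph{Unsatisfiable formulas.}
We show that $U\le1$ everywhere.
First, let $\norm\theta\le A/3$.
From $\cosh y-1\le y^2e^{\abs y}/2$ and $A^2\ge400d$, we get
\[ 2\sum_{i\ge1}w_i\bigl(\cosh\ip{p_i}\theta-1\bigr)\le e^{34d-A^2/2}\cdot(1.1A)^2\norm\theta^2\,e^{1.1A^2/3}\le\frac{\norm\theta^2}{2}\ . \]
Thus $U(\theta)\le1$ by \eqref{eq:U1}.
Second, let $\norm\theta>A/3$.
By symmetry, we may assume $t\ge0$.
Then \eqref{eq:U2} gives $U(\theta)\le e^{-A^2/18}+(1-\sigma)+e^{-A^2/2}\le1$.

By Jensen's inequality, every $G$ satisfies $\phi(G_0)-\phi(G)\le\ln\int U\,dG\le0$.
Hence $\opt=\phi(G_0)$.

\emph{Satisfiable formulas.}
Let $\theta=(\theta',A)$, where $\theta'$ is a mode of $g$.
Put $\chi(p)=\kappa(p,\theta)/\kappa(p,0)-1$.
By \eqref{eq:U2}, the average of $\chi$ over the data is at least $\sigma$.
Also, $-1\le\chi(p)\le e^{A^2}$ for every data point $p$.
Let $G$ arise from $G_0$ by moving mass $s=\sigma e^{-2A^2}/2$ to $\theta$.
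Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
\[ \phi(G_0)-\phi(G)=\frac1n\sum_p\ln\bigl(1+s\chi(p)\bigr)\ge s\sigma-s^2e^{2A^2}=\frac{\sigma^2e^{-2A^2}}{4}\ge2^{-\cO(d)}\ . \]

The last bound does not depend on $C$.
We can therefore choose $C$, depending on $\alpha$, such that it exceeds $3n^{-\alpha}$.
Comparing an approximation of $\opt$ with the known value $\phi(G_0)$ then decides the formula with probability at least $5/8$, which can be amplified.
The data set has dimension $d+1\in\cO(\log n)$ and encoding length $2^{\cO(d)}$.
A runtime of $\poly(L)\cdot n^{o(\log\log n)}=2^{o(d\log d)}=2^{o(N)}$ would contradict the randomized ETH.
\end{proof}

\section{Applications}\label{sec:appl}

We describe the consequences of our results for two further problems.

\subsection{Modes of Kernel Density Estimates}

A Gaussian kernel density estimate is, up to scaling, a kernel sum with equal weights.
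Approximating its mode within a factor $\Lambda$ means finding $\theta$ with $g(\theta)\ge g^*/\Lambda$.

For large factors, we use the randomized Gap-ETH \citep{dinur16,mr17} in its bounded-occurrence form.
It asserts that there are constants $c,\gamma,\Delta_0>0$ with the following property.
No randomized algorithm with runtime $\cO(2^{cN})$ distinguishes satisfiable from $\gamma$-unsatisfiable 3-CNF formulas on $N$ variables, each of which occurs in at least one and at most $\Delta_0$ clauses.
The next theorem answers the question of \citet{lmw23} for the Gaussian kernel.

\begin{theorem}\label{thm:kde}
Consider approximating the mode of a Gaussian kernel density estimate on $n$ points by a randomized algorithm, and ignore factors $\poly(L)$ in the runtime.
\begin{enumerate}
\item[(i)] For every fixed $\alpha>0$, the factor $1+n^{-\alpha}$ can be achieved in time $n^{\cO(\log\log n)}$.
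Under the randomized ETH, it cannot be achieved in time $n^{o(\log\log n)}$.
\item[(ii)] For every fixed $\epsilon$, the factor $n^\epsilon$ can be achieved in time $n^{\cO(\log(1/\epsilon))}$.
Under the randomized Gap-ETH, the exponent must be $\Omega(\log\log(1/\epsilon))$ as $\epsilon\to0$.
In particular, no factor $n^{o(1)}$ can be achieved in polynomial time.
\item[(iii)] Under the randomized Gap-ETH, no constant factor can be achieved in time $n^{o(\log\log\log n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (i) is Theorem~\ref{thm:modes}(i).
For (ii), let $\theta^*$, $\nu$, and $V$ be as in Lemma~\ref{lem:mode} with $\lambda=1$.
By Jensen's inequality,
\[ g_{1+\epsilon}^*\ge g^*\sum_i\nu(i)\,\kappa(x_i,\theta^*)^\epsilon\ge g^*e^{-\epsilon V/2}\ge n^{-\epsilon}g^*\ . \]
So we can apply Theorem~\ref{thm:modes}(ii) with both parameters set to $\epsilon/2$.

For the lower bounds, we use Lemma~\ref{lem:encode}.
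Up to a known scaling and a relative error $e^{-d}$, its weights can be replaced by multiplicities.
This gives a density estimate on $n=2^{\Theta(d)}$ points.
Approximating its mode within $e^{\Gamma/3}$ distinguishes the two cases of the lemma.
With the parameters from the proof of Theorem~\ref{thm:lower}, we have $\Gamma=n^{-o(1)}$, which proves (i).

For a formula from Gap-ETH and any $b\le N$, we take $d=\lceil N/b\rceil$ and $\Delta=\Delta_0b$.
Then $M\ge N/3\ge db/6$ and $Q\in\cO(b4^b)$, so
\[ \Gamma=\frac{\gamma^2M}{12B^2\Delta}\ge d\cdot\exp\bigl(-\cO(2^{5b})\bigr)\qquad\text{and}\qquad2^{N}=n^{\Theta(b)}\ . \]
For small $\epsilon$, a suitable constant $b\in\Theta(\log\log(1/\epsilon))$ gives $\Gamma/3\ge\epsilon\ln n$, which proves (ii).
For $b=\lfloor\frac16\log_2\log_2N\rfloor$, we obtain $\Gamma\ge d^{1-o(1)}$ and $b\in\Theta(\log\log\log n)$, which proves (iii).
\end{proof}

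\subsection{Soft Clustering and Rate--Distortion}

Let $I$ be uniform on $[n]$.
A soft clustering of $X$ with an unrestricted number of centers is a random point $\Theta\in\R^D$ that depends on $I$.
Rate--distortion theory and deterministic annealing evaluate it by
\begin{equation}\label{eq:rd}
\mathrm I(I;\Theta)+\tfrac12\,\E\norm{x_I-\Theta}^2\ ,
\end{equation}
where $\mathrm I$ denotes mutual information \citep{rose94}.
Other trade-offs between the two terms correspond to rescaling $X$.

\begin{corollary}
Theorems~\ref{thm:main}, \ref{thm:ptas}, and~\ref{thm:lower} also hold for the problem of minimizing \eqref{eq:rd}.
\end{corollary}

\begin{proof}
We recall the classical equivalence of the two problems.
If $G_i$ is the law of $\Theta$ given $I=i$, then $\mathrm I(I;\Theta)=\min_G\frac1n\sum_i\KL(G_i\Vert G)$.
For fixed $G$, the Gibbs variational principle gives
\[ \min_{G_i}\Bigl\{\KL(G_i\Vert G)+\frac12\int\norm{x_i-\theta}^2\,dG_i(\theta)\Bigr\}=-\ln f_G(x_i)\ , \]
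and the minimum is attained by $dG_i=\kappa(x_i,\cdot)\,dG/f_G(x_i)$.
Thus the optimal value of \eqref{eq:rd} is $\opt$, and each finitely supported $G$ yields an explicit soft clustering of value at most $\phi(G)$.
\end{proof}

\section{Discussion and Outlook}

At inverse polynomial accuracy, and under the randomized ETH, the NPMLE has complexity $n^{\Theta(\log\log n)}$.
Our algorithm runs in polynomial time up to dimension $\cO(\log n/\log\log n)$, and beyond dimension $\log n$ its exponent no longer grows.
The reason is that the soft cluster around a global mode has total variance at most $2\ln n$ and can be imitated from any nearby point.
Both properties rely on all components sharing one covariance.
Our proofs therefore do not cover the heteroscedastic model of \citet{sgs25}.
They also concern computation only, and make no claim about the statistical quality of the estimator in high dimension.

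The constants in our exponents are too large for practical use, although Algorithm~\ref{alg:sampling} is simple enough to serve as an initialization for mean shift.
Several questions remain.
Can the NPMLE be computed up to a constant additive error in polynomial time?
Theorem~\ref{thm:kde} rules out the analogous guarantee for modes, but our reduction to likelihoods loses a polynomial factor in accuracy.
Is the right exponent for an $n^\epsilon$-approximate mode $\log(1/\epsilon)$ or $\log\log(1/\epsilon)$?
Finally, can the sampling step be derandomized within the same time bound?

\end{document}
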